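\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algpseudocode}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\uu}{\bm{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ts}{T_{\mathrm{s}}}
\newcommand{\Tbar}{\bar{T}_{\mathrm{s}}}
\newcommand{\env}{\operatorname{M}}

\title{Prediction-Correction with Forward-Backward Envelopes:\\
A Short Convergence Proof via Optimality Gaps}
\author{Claude}
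\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the global and local tracking bounds stated by Bastianello, Simonetto and Carli for prediction-correction with forward-backward envelopes. When the error is measured by the square root of the optimality gap, both bounds follow from one scalar recursion, with no implicit function theorem and no contraction property of the inner solver. Counterexamples show that the closed forms originally given for the local sampling period and radius are incorrect, and we supply explicit replacements.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the task of tracking the trajectory
\begin{equation}\label{eq:problem}
  \x^*(t)=\argmin_{\x\in\R^n}\{f(\x;t)+g(\x)\},
\end{equation}
where $f(\cdot;t)$ is smooth and strongly convex and $g$ is a convex, possibly nonsmooth, function. The cost is revealed at instants $t_k$ spaced $\Ts$ apart, which gives the sampled problems
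\begin{equation}\label{eq:sampled}
  \x_k^*=\argmin_{\x\in\R^n}F_k(\x),\qquad F_k:=f(\cdot;t_k)+g,\qquad k\in\mathbb{N}.
\end{equation}
Only a few iterations can be spent on each of them. This situation is common in signal processing, control and robotics; see the survey \cite{survey}.

A \emph{prediction-correction} method \cite{class,constrained} spends $P$ iterations on a Taylor model of the next cost, and $C$ iterations on that cost once it is observed. Bastianello, Simonetto and Carli \cite{source} proposed to carry out both phases with a quasi-Newton method on the \emph{forward-backward envelope} (FBE) \cite{patrinos,stella}. Their main results are a global asymptotic error bound $O(\zeta^C\Ts)$ and a local one $O(\zeta^C\Ts^2)+O(\zeta^{P+C}\Ts)$, for an explicit $\zeta<1$. Their argument applies Dini's theorem to the gradient of the FBE and estimates the inverse of its Hessian.

The closest work, and the simplest analysis of this kind that we know, is by the same authors \cite{splittings,extrapolation}. There the solution map of a generalized equation is shown to be Lipschitz by strong monotonicity. This locates the exact minimizer of the Taylor model, and known contraction rates of splitting methods, together with triangle inequalities, then locate the iterates. As in \cite{constrained}, the local result requires a second, quadratic, recursion. That route does not reach the algorithm of \cite{source}, because a line-search step on the FBE can move away from the minimizer (Example~\ref{ex:step}).

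This paper makes two contributions: \emph{(i)} a proof of both bounds of \cite{source}, under the original hypotheses and for every admissible line search, that only compares function values with their value at $\x_{k+1}^*$; solution maps, the minimizer of the model, derivatives of the FBE and contraction theorems are not used; \emph{(ii)} counterexamples to the formulas given in \cite{source} for the largest sampling period and the radius of the local result, along with valid formulas.

\begin{remark}
The tools are classical, and we prove what we need. Lemma~\ref{lem:solver} combines the envelope inequalities behind the objective-value rates of \cite{truncated,stella} with Nesterov's choice of a test point on a segment \cite{nesterov}; for the proximal gradient method its rate appears, \emph{e.g.}, in \cite{karimi}. Playing quadratic growth against a Lipschitz perturbation is a standard device of sensitivity analysis \cite[Sec.~4.4]{bonnans}. The subgradient used in \eqref{eq:lower} is the one used in \cite{splittings}.
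\end{remark}

\begin{remark}
Optimality gaps have been tracked before, for instance for online proximal gradient methods in \cite{cutler,kamijima}; see also \cite{iwakiri} for smooth nonconvex prediction-correction. What we add is Lemma~\ref{lem:period}, which carries the gap through an inexact, nonsmooth Taylor prediction.
\end{remark}

\paragraph*{Organization} Sec.~\ref{sec:background} recalls the setting and the algorithm, and Sec.~\ref{sec:convergence} states the two theorems. The counterexamples are in Sec.~\ref{sec:examples}, and Sec.~\ref{sec:conclusion} concludes. The Appendix contains the complete proof, which is independent of the examples.

\paragraph*{Basic definitions} For $0<m\le L$, we write $\mathcal{S}_{m,L}(\R^n)$ for the $m$-strongly convex functions with $L$-Lipschitz gradient, and $\Gamma_0(\R^n)$ for the closed, convex, proper functions with values in $\R\cup\{+\infty\}$. If $\Phi$ is $m$-strongly convex and $\bm{v}\in\partial\Phi(\z)$, then
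\begin{equation}\label{eq:growth}
  \Phi(\uu)\ge\Phi(\z)+\langle\bm{v},\uu-\z\rangle+\frac m2\norm{\uu-\z}^2\qquad\text{for all }\uu .
\end{equation}

\section{Prediction-Correction with Envelopes}\label{sec:background}
We work under the assumptions of \cite{source}. As there, the derivatives $\nabla_{\x\x}f$ and $\nabla_{t\x}f$ that the algorithm evaluates are understood to exist.

\begin{assumption}\label{as:convex}
For all $t\ge0$ we have $f(\cdot;t)\in\mathcal{S}_{m,L}(\R^n)$, and $g\in\Gamma_0(\R^n)$.
\end{assumption}

\begin{assumption}\label{as:drift}
For all $\x$ and $t$ we have $\norm{\nabla_{t\x}f(\x;t)}\le C_0$.
\end{assumption}

\begin{assumption}\label{as:third}
The cost $f$ is three times differentiable, and everywhere
\[
  \norm{\nabla_{\x\x\x}f}\le C_1,\qquad\norm{\nabla_{\x t\x}f}\le C_2,\qquad\norm{\nabla_{tt\x}f}\le C_3 .
\]
\end{assumption}

\subsection{Prediction-correction}
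Let $\x_k$ be the estimate of $\x_k^*$ held at time $t_k$. The unknown cost $f(\cdot;t_{k+1})$ is modeled by a quadratic $h_k\in\mathcal{S}_{m,L}(\R^n)$ with gradient
\begin{equation}\label{eq:model}
  \nabla h_k(\x)=\nabla_{\x}f(\x_k;t_k)+\nabla_{\x\x}f(\x_k;t_k)(\x-\x_k)+\Ts\nabla_{t\x}f(\x_k;t_k).
\end{equation}
The prediction approximately minimizes $h_k+g$, and the correction approximately minimizes $F_{k+1}$.

\subsection{Forward-backward envelope}
Fix $\gamma\in(0,1/L)$. For $\varphi\in\mathcal{S}_{m,L}(\R^n)$, the FBE of $\varphi+g$ is
\begin{equation}\label{eq:fbe}
  \env(\x)=\min_{\y}\Big\{\varphi(\x)+\langle\nabla\varphi(\x),\y-\x\rangle+g(\y)+\frac{1}{2\gamma}\norm{\y-\x}^2\Big\},
\end{equation}
and the minimum is attained at $\prox_{\gamma g}(\x-\gamma\nabla\varphi(\x))$. By a \emph{step} on $\varphi+g$ we mean any update $\x\mapsto\x^+$ of the form
\begin{equation}\label{eq:step}
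  \env(\w)\le\env(\x),\qquad \x^+=\prox_{\gamma g}(\w-\gamma\nabla\varphi(\w)).
\end{equation}
The quasi-Newton method of \cite{stella}, used in \cite{source}, takes $\w=\x-\lambda B^{-1}\nabla\env(\x)$, where $B$ is a BFGS matrix and $\lambda\ge0$ is any step-size that passes the test in \eqref{eq:step}. The choice $\w=\x$ gives the forward-backward splitting. Our analysis does not depend on how $\w$ is chosen.

The bounds of \cite{source} are expressed through the first of the two constants
\begin{equation}\label{eq:rates}
  \zeta=\sqrt{\max\Big\{\frac12,\,1-\frac m4\min\Big\{\gamma,\frac1{4L}\Big\}\Big\}},\qquad q=\sqrt{1-\gamma m}.
\end{equation}
Since $\zeta^8\ge(1-\gamma m/4)^4\ge1-\gamma m$, we have $q\le\zeta^4$.

\subsection{The algorithm}
Algorithm~\ref{alg:pc} restates the method of \cite{source} in these terms.

\begin{algorithm}[ht]
\caption{Envelope-based prediction-correction \cite{source}.}\label{alg:pc}
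\begin{algorithmic}[1]
  \Require $\x_0\in\R^n$, $\gamma\in(0,1/L)$, integers $P,C\ge0$.
  \For{$k=0,1,\ldots$}
    \State at time $t_k$, obtain $\tilde{\x}_{k+1|k}$ from $\x_k$ by $P$ steps \eqref{eq:step} on $h_k+g$
    \State at time $t_{k+1}$, obtain $\x_{k+1}$ from $\tilde{\x}_{k+1|k}$ by $C$ steps \eqref{eq:step} on $F_{k+1}$
  \EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:convergence}
The first result is global, and contains \cite[Th.~1]{source}.

\begin{theorem}\label{th:global}
Under Assumptions~\ref{as:convex}--\ref{as:drift}, suppose that $\rho:=4(L/m)^2q^C<1$. Then, for all $\x_0$, $P$ and $\Ts$, the iterates of Algorithm~\ref{alg:pc} satisfy
\[
  \limsup_{k\to\infty}\norm{\x_k-\x_k^*}\le\frac{\rho}{1-\rho}\,\frac{2C_0\Ts}{m}.
\]
In particular, if
\begin{equation}\label{eq:condition}
  \zeta^C\Big[\zeta^P+(\zeta^P+1)\frac{2L}{m}\frac{1-\gamma m}{1-\gamma L}\Big]<1,
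\end{equation}
then $\limsup_{k}\norm{\x_k-\x_k^*}\le\frac{8C_0}{3m}\zeta^{2C}\Ts=O(\zeta^C\Ts)$.
\end{theorem}

The second is the local result \cite[Th.~2]{source}, with corrected thresholds. A threshold with a zero denominator is read as $+\infty$.

\begin{theorem}\label{th:local}
Under Assumptions~\ref{as:convex}--\ref{as:third}, suppose that $\zeta^{P+C}<\tau<1$, and set
\[
  \bar R=\frac{m\sqrt{\gamma m}}{50\,C_1}\,\frac{\tau-\zeta^{P+C}}{\zeta^C},\qquad
  \Tbar=\frac{(1-\tau)m\bar R}{3C_0},\qquad K=\frac{6C_0}{(1-\tau)m}.
\]
If $\Ts<\Tbar$ and $\norm{\x_0-\x_0^*}<\bar R$, then the iterates of Algorithm~\ref{alg:pc} satisfy
\begin{align*}
  \limsup_{k\to\infty}\norm{\x_k-\x_k^*}
  &\le\frac{25C_1K^2+10C_2K+C_3}{m}\,\zeta^{2C}\Ts^2+Kq^{P+C}\Ts\\
  &=O(\zeta^C\Ts^2)+O(\zeta^{P+C}\Ts).
\end{align*}
\end{theorem}

\begin{remark}\label{rem:thresholds}
Besides asserting that such thresholds exist, \cite[Th.~2]{source} assigns them the values
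\begin{equation}\label{eq:old}
  T_\circ=\frac{\tau-\zeta^{P+C}}{\zeta^C(\zeta^P+1)}\frac{1}{\kappa(\kappa C_0C_1+C_2)},\qquad
  R_\circ=\frac{2(\kappa C_0C_1+C_2)}{C_1}\Big(T_\circ-\frac{m\Ts}{\zeta^C}\Big),
\end{equation}
where $\kappa=(1-\gamma m)/[m(1-\gamma L)]$. These values are the only part of the two original statements that we do not recover, and neither can be kept. Example~\ref{ex:period} rules out $T_\circ$ however small the radius, and Example~\ref{ex:radius} rules out $R_\circ$ however small the sampling period.
\end{remark}

Both theorems are proved in the Appendix. The idea is to replace the distance to the optimizer by
\begin{equation}\label{eq:gap}
  E_k(\uu):=\sqrt{\frac2m\big(F_k(\uu)-F_k(\x_k^*)\big)}\ \ge\ \norm{\uu-\x_k^*},
\end{equation}
where the inequality is \eqref{eq:growth}. This quantity suits both sources of error. Every step \eqref{eq:step} on $F_k$ multiplies it by at most $q$, which accounts for early termination. Perturbing the gradient of the cost by at most $\varepsilon$ adds at most $2\varepsilon/m$ to it, which accounts for the passage of time and for the Taylor model.

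\section{Examples}\label{sec:examples}
All three examples are scalar. The first shows why the distance is not a suitable measure for this solver.

\begin{example}\label{ex:step}
Let $\varphi(x)=x^2/2$, $g(x)=4\max\{x,0\}$ and $\gamma=1/4$. The minimizer is $0$, and $\env(x)$ equals $3x^2/8$ for $x\le0$ and $3x^2/2$ for $0\le x\le4/3$. From $x=1$, the choice $B=\lambda=1$ gives $w=-2$. This passes the test in \eqref{eq:step} and yields $x^+=-3/2$. Thus a step may increase the distance to the minimizer, and $\env$ need not be twice differentiable there. The argument in \cite{source} relies on both contraction and twice differentiability.
\end{example}

In the second example all the steps do contract distances by $\zeta$, and yet the error diverges.

\begin{example}\label{ex:period}
Let $\sigma(u)=u+\sin(\pi u)/\pi$ for $|u|\le1$ and $\sigma(u)=\operatorname{sign}u$ otherwise. This function is twice continuously differentiable, with $|\sigma|\le1$, $0\le\sigma'\le2$ and $|\sigma''|\le\pi$. Take $g=0$, $\epsilon=10^{-3}$, $\ell(t)=0.9(1+\epsilon t)$, and define $f$ by $f(0;t)=0$ and
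\[
  \nabla_xf(x;t)=x+\epsilon t\,\sigma\big(x/\ell(t)\big)-\frac{0.95}{\pi}\sin\pi t .
\]
With $u=x/\ell(t)$ we have
\[
  \nabla_{xx}f=1+\frac{\epsilon t}{\ell(t)}\sigma'(u),\qquad
  \nabla_{tx}f=\epsilon\sigma(u)-\frac{\epsilon^2t}{1+\epsilon t}\,u\sigma'(u)-0.95\cos\pi t .
\]
Differentiating again and using $(1+\epsilon t)^2\ge4\epsilon t$, we find that the assumptions hold with $m=1$, $L=4$, $C_0=0.953$, $C_1=1$, $C_2=0.006$ and a finite $C_3$. Choose $\gamma=10^{-3}$, $\tau=0.999$, $C=1$, any $P$ with $\zeta^P\le10^{-3}$, and $t_k=k$. Then $\Ts=1$, $T_\circ>1.03$, $R_\circ>0$, and $x_k^*=0$ for all $k$. Start from $x_0=x_0^*$ and use $w=x$ in every step.

We show by induction that $\ell(k)\le(-1)^{k+1}x_k\le1+\epsilon k$ for $k\ge1$. Suppose that $k=0$ or that the claim holds at $k$, and put $N=1+\epsilon(k+1)$. The model $h_k$ has second derivative $1$. Its minimizer $\bar x$ is $0.95$ if $k=0$, and $(-1)^k(0.95+\epsilon(k+1))$ otherwise, so $(-1)^k\bar x\in[0.94N,N]$. The prediction is $y=(1-\theta)\bar x+\theta x_k$ with $\theta=(1-\gamma)^P\le10^{-3}$, so $(-1)^ky\in[0.93N,N]$. The correction multiplies $y$ by a factor in $[1-4\gamma,1]$, which gives the claim at $k+1$. Hence $|x_k-x_k^*|\to\infty$.
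\end{example}

The third example is time-invariant, so its iterates do not depend on $\Ts$.

\begin{example}\label{ex:radius}
Let $g=0$, $p=3.145$, and $f(x)=x^3/6+x^2/2-px$ on $[0,p]$. Extend $f$ to $\R$ by letting $f'''$ fall linearly to $0$ over a length $0.2$ on each side and vanish beyond. The minimizer is $1.7$, and the assumptions hold with $m=0.9$, $L=5$, $C_0=C_1=1$ and $C_2=C_3=0$. Take $C=1$ and $x_0=0$.

From $x_k=0$, exact line search gives the prediction $p$. Let $w$ solve $w-\gamma f'(w)=0$, so that $w\to0$ as $\gamma\to0$. Since $\env=f-\gamma(f')^2/2$ and $f(p)>0=f(0)$, for small $\gamma$ we have $w<p$ and $\env(w)<\env(p)$. As $\env'(p)>0$, the line search may select $w$, whatever $B>0$ is, and then $x_{k+1}=0$. The error therefore stays at $1.7$. However, $R_\circ\to1.8$ as $\gamma,\zeta^P,\Ts\to0$ and $\tau\to1$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
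The two tracking bounds for prediction-correction with envelopes follow from a single recursion for the square root of the optimality gap. The solver enters only through Lemma~\ref{lem:solver}, so the same proof covers any method with that decrease property. We have not optimized the thresholds of Theorem~\ref{th:local}, and we leave their sharp values open.

\appendix
\section{Proofs}
Throughout, $\chi=L/m$ and $\Delta=2C_0\Ts/m$. The hypotheses of either theorem imply $P+C\ge1$, so $\x_k\in\dom g$ for $k\ge1$. For $\alpha,\beta,c\ge0$ we will use the implication
\begin{equation}\label{eq:scalar}
  \alpha^2-c\alpha\le\beta^2+c\beta\quad\Longrightarrow\quad\alpha\le\beta+c,
\end{equation}
which holds because the premise reads $(\alpha+\beta)(\alpha-\beta-c)\le0$.

\subsection{Approximation error}
We measure the accuracy of the model by the nondecreasing function
\[
  \omega(r)=\frac2m\sup\big\{\norm{\nabla_{\x}f(\uu;t_{k+1})-\nabla h_k(\uu)}\ :\ k\in\mathbb{N},\ \norm{\uu-\x_k}\le r\big\}.
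\]
The vector inside the norm is the sum of
\begin{gather*}
  \nabla_{\x}f(\uu;t_{k+1})-\nabla_{\x}f(\uu;t_k)-\Ts\nabla_{t\x}f(\x_k;t_k),\\
  \nabla_{\x}f(\uu;t_k)-\nabla_{\x}f(\x_k;t_k)-\nabla_{\x\x}f(\x_k;t_k)(\uu-\x_k).
\end{gather*}
The first has norm at most $2C_0\Ts$. The second has norm at most $(L-m)r$, as all the Hessians have spectrum in $[m,L]$. Thus
\begin{equation}\label{eq:omega1}
  \omega(r)\le2(\chi-1)r+2\Delta .
\end{equation}
Under Assumption~\ref{as:third}, Taylor's theorem, applied either to the second vector or jointly in $(\x,t)$, gives
\begin{equation}\label{eq:omega2}
  \omega(r)\le\frac{C_1r^2}{m}+\min\Big\{2\Delta,\ \frac{2C_2\Ts r+C_3\Ts^2}{m}\Big\}.
\end{equation}

\subsection{Early termination errors}
In the next lemma the reference point $\z$ need not be the minimizer. This is what lets us avoid the exact solution of the prediction problem.

\begin{lemma}\label{lem:solver}
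Let $\Phi=\varphi+g$ with $\varphi\in\mathcal{S}_{m,L}(\R^n)$, and let $\x^l$ result from $l\ge1$ steps \eqref{eq:step} started at $\x$. For every $\z\in\dom g$,
\[
  \Phi(\x^l)-\Phi(\z)\le q^{2l}\min\Big\{\Phi(\x)-\Phi(\z),\ \frac{\norm{\x-\z}^2}{2\gamma}\Big\}.
\]
\end{lemma}

\begin{proof}
By induction it suffices to treat $l=1$. For every $\y$,
\[
  \Phi(\x^+)\le\env(\w)\le\env(\x)\le\Phi(\y)+\frac{q^2}{2\gamma}\norm{\y-\x}^2 .
\]
The first inequality holds because $\x^+$ attains the minimum defining $\env(\w)$, $\varphi$ is $L$-smooth and $L\le1/\gamma$. The last is \eqref{eq:growth} for $\varphi$, inserted in \eqref{eq:fbe}. Taking $\y=\z$ gives the second bound. For $\y=q^2\x+\gamma m\z$, strong convexity gives
\[
  \Phi(\y)\le q^2\Phi(\x)+\gamma m\,\Phi(\z)-\frac{q^2\gamma m^2}{2}\norm{\x-\z}^2 .
\]
The last term cancels $\frac{q^2}{2\gamma}\norm{\y-\x}^2$, and the first bound follows.
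\end{proof}

\subsection{Overall error bound}
With $E_k$ as in \eqref{eq:gap}, define
\[
  a_0=\frac{\norm{\x_0-\x_0^*}+\Delta}{\sqrt{\gamma m}},\qquad
  e_k=E_k(\x_k),\quad a_k=e_k+\Delta\quad(k\ge1).
\]
Note that $a_k\ge\Delta$ for all $k$, and that $\norm{\x_k-\x_k^*}\le e_k$ for $k\ge1$.

\begin{lemma}\label{lem:period}
Under Assumptions~\ref{as:convex}--\ref{as:drift}, for every $k\ge0$,
\begin{equation}\label{eq:recursion}
  e_{k+1}\le q^{P+C}a_k+q^C\omega(r_k),\qquad\text{where } r_k=2a_k+\omega(a_k).
\end{equation}
\end{lemma}

\begin{proof}
Write $\x=\x_k$, $\y=\tilde{\x}_{k+1|k}$, $\z=\x_{k+1}^*$, $E=E_{k+1}$, $a=a_k$ and $b=q^Pa$.

\emph{Passage of time.} The function $f(\cdot;t_{k+1})-f(\cdot;t_k)$ is $C_0\Ts$-Lipschitz. Hence, for $\uu\in\dom g$,
\[
  E(\uu)^2\le\frac2m\big(F_k(\uu)-F_k(\z)\big)+\Delta\norm{\uu-\z}\le E_k(\uu)^2+\Delta E(\uu),
\]
and \eqref{eq:scalar} yields
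\begin{equation}\label{eq:time}
  E(\uu)\le E_k(\uu)+\Delta .
\end{equation}
Assume for now that $k\ge1$. Then $\norm{\x-\z}\le E(\x)\le a$.

\emph{Prediction.} Let $H=h_k+g$ and $G=\frac2m(H-H(\z))$. The mean value inequality for $f(\cdot;t_{k+1})-h_k$ shows that
\begin{equation}\label{eq:transfer}
  |G(\uu)-E(\uu)^2|\le\omega(r)\norm{\uu-\z}\le\omega(r)E(\uu)
\end{equation}
whenever $\uu\in\dom g$ and $\z$ both lie within distance $r$ of $\x$. By Lemma~\ref{lem:solver} and \eqref{eq:transfer} at $\uu=\x$,
\begin{equation}\label{eq:upper}
  G(\y)\le q^{2P}G(\x)\le b^2+\omega(a)\,b .
\end{equation}
Optimality of $\z$ gives $\nabla h_k(\z)-\nabla_{\x}f(\z;t_{k+1})\in\partial H(\z)$, so by \eqref{eq:growth}
\begin{equation}\label{eq:lower}
  G(\y)\ge\norm{\y-\z}^2-\omega(a)\norm{\y-\z}.
\end{equation}
By \eqref{eq:scalar}, these two bounds imply $\norm{\y-\z}\le b+\omega(a)$, and so $\norm{\y-\x}\le r_k$. We may now use \eqref{eq:transfer} at $\uu=\y$:
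\[
  E(\y)^2-\omega(r_k)E(\y)\le G(\y)\le b^2+\omega(r_k)\,b .
\]
By \eqref{eq:scalar} again, $E(\y)\le b+\omega(r_k)$.

\emph{Correction.} Lemma~\ref{lem:solver} gives $e_{k+1}\le q^CE(\y)$, which proves \eqref{eq:recursion}.

For $k=0$ we use the other bound of Lemma~\ref{lem:solver}. By \eqref{eq:time} we have $\norm{\x_0^*-\z}\le E(\x_0^*)\le\Delta$, so $\norm{\x-\z}\le\sqrt{\gamma m}\,a\le a$. If $P\ge1$, the lemma gives $G(\y)\le b^2$, which replaces \eqref{eq:upper}, and the rest is unchanged. If $P=0$, it gives $e_1\le q^Ca$ directly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
From \eqref{eq:omega1} and $\Delta\le a_k$ we get $r_k\le2(\chi+1)a_k$, and then $\omega(r_k)\le(4\chi^2-2)a_k$. So \eqref{eq:recursion} gives $e_{k+1}\le\rho(e_k+\Delta)$ for $k\ge1$, and $\limsup_ke_k\le\rho\Delta/(1-\rho)$. Condition \eqref{eq:condition} implies $2\chi\zeta^C<1$, whence $\rho\le4\chi^2\zeta^{4C}\le\zeta^{2C}\le1/4$. This gives the last claim.
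\end{proof}

\subsubsection{$O(\Ts^2)$ convergence}
\begin{proof}[Proof of Theorem~\ref{th:local}]
Put $s=(\tau-\zeta^{P+C})/(25\zeta^C)$ and $A=ms/C_1$, so that $\bar R=\sqrt{\gamma m}\,A/2$. The hypotheses give $\Delta\le\frac23(1-\tau)\bar R$, and hence $a_0\le A$ and $3\Delta\le(1-\tau)A$.

Suppose that $a_k\le A$, that is, $C_1a_k/m\le s$. By \eqref{eq:omega2} we have $r_k\le(4+s)a_k\le5\zeta^{-C}a_k$. Using \eqref{eq:omega2} once more, with $q\le\zeta^4$,
\[
  q^C\omega(r_k)\le25\zeta^{2C}s\,a_k+2\Delta\le(\tau-\zeta^{P+C})a_k+2\Delta .
\]
Now \eqref{eq:recursion} gives $a_{k+1}\le\tau a_k+3\Delta\le A$. By induction these inequalities hold for all $k$, and therefore $\limsup_ka_k\le3\Delta/(1-\tau)=K\Ts$. Finally, \eqref{eq:recursion} and the second entry of the minimum in \eqref{eq:omega2} give
\[
  e_{k+1}\le q^{P+C}a_k+\frac{\zeta^{2C}}{m}\big(25C_1a_k^2+10C_2\Ts a_k+C_3\Ts^2\big),
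\]
and taking the upper limit proves the theorem.
\end{proof}

\end{document}
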